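\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reordering the rounds nearly stops the intrinsic clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian posterior does not depend on the order of the data, but the intrinsic time spent reaching it does.
We ask how much of that time can be removed by permuting the rounds, with the learner left unchanged.
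For $K$ experts and $T$ rounds, we show that almost all of it can be removed in two broad settings: losses on a fixed grid, and losses whose differences are spread out over the rounds, such as samples from any log-concave law.
Every such data set has one order on which follow-the-leader, Hedge, AdaHedge and the intrinsic-time square-root schedule all have regret polylogarithmic in $K$ and $T$.
For arbitrary losses in $[0,1]$ the same construction gives $T^{1/5}$ up to logarithms, whereas a uniform shuffle can cost $\sqrt T$.
The order has to be fitted to the learner's prior, since no prior-blind order beats $\sqrt T$ in general.
The proof breaks ties with a Gaussian perturbation far too large for any permutation to supply, and then replaces it by its conditional mean given a short transcript of the leading experts.
\end{abstract}

\section{Introduction}

Exponential weights keeps a distribution over $K$ experts and tilts it against each new loss vector.
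Balsubramani~\cite{bal} gives an exact account of what this costs.
Round $t$, played at learning rate $\eta_t$, advances a clock by a centered cumulant $Q_t$.
The reading $V_T=\sum_tQ_t$ is the \emph{intrinsic time}.
Regret equals the intrinsic-time loss $\sum_t\eta_tQ_t$, plus a drift from changing the rate, plus a terminal information term.
The clock is offered there as a measure of how hard the realized sequence was.

At a fixed rate the drift vanishes and the terminal term sees only the total losses.
The clock therefore carries all of the regret's dependence on the order of the rounds.
It is noted in~\cite[Appendix~B.4]{bal} that paths with a common endpoint can have very different clocks.
This happens even for paths made of the same steps.
Take two experts and $T/2$ copies each of the loss vectors $(1,0)$ and $(0,1)$.
At unit rate, alternating them gives $V_T=\Theta(T)$, shuffling them gives $\Theta(\sqrt T)$ on average, and sorting them gives $O(1)$.

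This raises the question studied here.
\begin{quote}
\emph{Is intrinsic time a property of the data, or only of their order? Can every hard sequence be rearranged into an easy one?}
\end{quote}
The rearranger sees all the losses.
The learner is a standard one and does not cooperate, so the name of the best expert cannot be sent to it in code.
We want bounds that depend on $K$ only through $\log K$, since large pools are what exponential weights is for.

One case is easy.
With $0/1$ losses and a uniform prior, show first the rounds on which the best expert has loss zero.
Those rounds form a realizable problem, and no regret is possible on the others.
This argument breaks once there is a third loss value.
The best expert may then lie in the middle of the pool, so that any lead it gains over one rival is lost to another.
An order has to pass through other leaders, and through the ties between them.
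Table~\ref{tab:summary} shows what can still be done.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Losses} & \textbf{Order} & \textbf{Intrinsic-time loss}\\
\midrule
$0/1$, with $K=T$ & any law that ignores the prior & can be $\Omega(\sqrt T)$\\
values in $\{0,1/k,\dots,1\}$ & fitted to the prior & $k\,\mathrm{polylog}(KT)$\\
i.i.d.\ log-concave & fitted to the prior & $\mathrm{polylog}(KT)$\\
arbitrary in $[0,1]$ & fitted to the prior & $T^{1/5}\,\mathrm{polylog}(KT)$\\
$0/1$ & every order & can be $\Omega(\log K)$\\
\bottomrule
\end{tabular}
\caption{What reordering does to the clock. In each upper bound, one order serves every schedule with rates at most one, and also follow-the-leader.}
\label{tab:summary}
\end{table}

\subsection{The mechanism: a perturbation hidden in the order}

The clock runs only while experts with different losses are nearly tied for the lead.
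The usual cure for ties is to perturb the cumulative losses.
An order can supply such a perturbation by showing some rounds early and others late, and the perturbation is gone by the last round.
Its size is limited, because each round can be used only once.
An independent random bias on each round moves an expert's total by about $\sqrt T$, which is no more than the noise of a shuffle.

We first ignore this limit and use a Gaussian bias that is up to $\sqrt T$ times too large.
This makes ties rare.
We then record which experts lead at a short list of times, and replace the Gaussian by its conditional mean given that record.
Once the leaders are named, the cost of ties is convex in the bias, so the replacement keeps the benefit.
The conditional mean is small, because the record says little about the Gaussian.
Repeating this from coarse scales to fine ones produces a bias that a permutation can realize.

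\subsection{Contributions}

\paragraph{One order for all schedules.}
Theorem~\ref{thm:main} bounds the best-order intrinsic-time loss of every loss matrix.
Corollaries~\ref{cor:classes} and~\ref{cor:regret} give the polylogarithmic cases and the regret bounds.

\paragraph{A temperature-free measure of ties.}
Section~\ref{sec:ties} introduces biased shuffles and an index that controls their clock at every learning rate.

\paragraph{Compression of a Gaussian perturbation.}
Section~\ref{sec:bias} contains the main step, Lemma~\ref{lem:compress}, and the descent through scales.

\paragraph{Guide to the paper.}
Section~\ref{sec:limits} gives lower bounds, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:discussion} says what remains open.
Proofs are in Appendix~\ref{sec:proofs}.
Throughout, $K,T\ge2$,
\[
\Lambda:=\log(KT),\qquad N:=\lceil\log_2T\rceil\le2\Lambda,
\]
$\|\cdot\|$ is the Euclidean norm, and $\lesssim$ hides absolute constants.
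The vectors $g,g'$ are standard Gaussians in $\R^T$, drawn afresh at each use.

\section{The clock as a function of the order}\label{sec:main}

Fix loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ and a \emph{head start} $b\in\R^K$.
After the rounds in a set $S$, exponential weights at rate $\eta$ plays
\[
q_{S,\eta}(j)\propto e^{-\eta C_S(j)},\qquad C_S(j):=b_j+\sum_{r\in S}\ell_r(j).
\]
The choice $b=0$ is the prior-retempered update of~\cite{bal} with a uniform prior.
A general $b$ stands for losses seen earlier.
At a fixed rate, $b=-\eta^{-1}\log\pi$ gives any positive prior $\pi$.

Given an order $r_1,\dots,r_T$, put $S_t=\{r_1,\dots,r_t\}$.
The intrinsic-time loss of step $t$ at rate $\eta$ is the mixability gap
\[
\delta_t(\eta):=\ip{q}{\ell_{r_t}}+\eta^{-1}\log\sum_jq(j)e^{-\eta\ell_{r_t}(j)}\in[0,1],
\qquad q=q_{S_{t-1},\eta},
\]
so that $\eta_tQ_t=\delta_t(\eta_t)$.
The limit $\eta=\infty$ is follow-the-leader with ties split evenly.
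To treat all schedules together, we charge each step at its worst rate:
\[
P^\star:=\sum_{t=1}^T\ \sup_{\eta\in(0,1]\cup\{\infty\}}\delta_t(\eta).
\]

Let $a_j:=(\ell_1(j),\dots,\ell_T(j))$ be the loss record of expert $j$.
We assume that the records are not all equal, since otherwise $P^\star=0$.
With $d$ ranging over the nonzero differences $a_i-a_j$, define
\[
\chi:=\max_d\frac{\|d\|_1}{\|d\|^2},\qquad
\kappa:=\max_d\frac{\sqrt T\,\|d\|_\infty}{\|d\|},\qquad
\mu:=\min\bigl\{\chi,\ \kappa^{2/3},\ T^{1/5}\bigr\}\ge1.
\]
The number $\chi$ is small when experts that disagree on a round tend to disagree by a lot.
The number $\kappa$ is small when their disagreement is spread over the rounds, however slight it is.
Neither depends on the order.

\begin{theorem}[Best-order clock]\label{thm:main}
For all losses in $[0,1]$ and every head start, some order of the rounds has
\[
P^\star\lesssim\mu\,\log^{17}(KT).
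\]
\end{theorem}

No gap between experts, low-noise condition or rank bound is assumed.
We have not tried to reduce the power of the logarithm.

\begin{corollary}[Polylogarithmic cases]\label{cor:classes}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If all losses lie in $\{0,1/k,\dots,1\}$, then for every head start some order has $P^\star\lesssim k\Lambda^{17}$.
\item If the loss vectors are i.i.d.\ from any log-concave law on $[0,1]^K$, then with probability at least $1-1/T$, for every head start some order has $P^\star\lesssim\Lambda^{18}$.
\end{enumerate}
\end{corollary}

Because the head start is arbitrary, these bounds add over any partition of the rounds.
Order the parts one after another, and give each the losses of the earlier parts as an extra head start.

\begin{corollary}[Regret in the best order]\label{cor:regret}
Let $b=0$ and use the order of Theorem~\ref{thm:main}.
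On every prefix, the regret to the best expert is at most
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $P^\star$ for follow-the-leader;
\item $P^\star+\eta^{-1}\log K$ for Hedge at any fixed rate $\eta\le1$;
\item $2(P^\star+\log K+1)$ for AdaHedge~\cite{adahedge};
\item $2(P^\star+\log K)+\frac18$ for the square-root schedule $\eta_t=\min\{1,\sqrt{\log K/(2V_{t-1})}\}$ of~\cite{bal}.
\end{enumerate}
In case \textup{(iv)} the clock satisfies $V_T\le(P^\star+\frac12\log K)^2/(2\log K)$.
\end{corollary}

\section{Biased shuffles and near-ties}\label{sec:ties}

\subsection{The family of orders}

For $w\in\R^T$ and $s\in[0,1]$, put
\[
F_w(s):=s\one+m\,w,\qquad m=m(s):=\min\{s,1-s\}.
\]
If $\|u\|_\infty\le\frac12$, each coordinate of $F_u$ is a distribution function on $[0,1]$.
The \emph{shuffle with bias $u$} gives each round an independent arrival time drawn from its coordinate, and shows the rounds as they arrive.
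The bias $u=0$ gives the uniform shuffle.
The mean cumulative loss of expert $j$ at time $s$ is $b_j+\ip{F_u(s)}{a_j}$.

We cut time into $2N$ \emph{pieces}.
A piece is specified by a half of $[0,1]$ and an index $p\in\{1,\dots,N\}$.
It consists of the times in that half with $m=2^{-p}/(1+x)$, $x\in[0,1]$.
The pieces cover all times with $m\ge2^{-N-1}$, and $|ds|/m\le|dx|$.
On a piece,
\begin{equation}\label{eq:Y}
Y_j(x,w):=\frac{b_j+\ip{F_w(s)}{a_j}}{m}=(1+x)\gamma_j+\ip{w\pm\one}{a_j}.
\end{equation}
On the first half the sign is $+$ and $\gamma_j=2^pb_j$.
On the second it is $-$ and $\gamma_j=2^p(b_j+\ip{\one}{a_j})$.
So $Y_j$ is affine in $x$, and its slope $\gamma_j$ does not depend on $w$.
We use \eqref{eq:Y} for all $w\in\R^T$, including those too large to define a shuffle.

Write $G_j:=Y_j-\min_iY_i$ for the \emph{gap} of expert $j$.
It is convex in $x$.
We suppress the piece from the notation, and $\int dx$ without limits means the sum of the integrals over all $2N$ pieces.

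\subsection{The tie index}

For $\varepsilon>0$, define
\[
M_\varepsilon(x,w):=\max_{a_i\ne a_j}\frac{\|a_i-a_j\|^2}{G_i(x,w)+G_j(x,w)+\varepsilon\|a_i-a_j\|},
\qquad
\cM_\varepsilon(w):=\int M_\varepsilon(x,w)\,dx.
\]
The index is large when two distant experts are both near the lead.
It plays the role of a Bernstein constant for the rounds shown so far.

\begin{proposition}[The tie index controls every temperature]\label{prop:clock}
Let $\|u\|_\infty\le\frac12$. For the shuffle with bias $u$,
\[
\E\sum_t\delta_t(\eta)\lesssim\Lambda\bigl(\Lambda+\cM_1(u)\bigr)\quad\text{for each }\eta\in(0,\infty],
\qquad
\E P^\star\lesssim\Lambda^3\bigl(\Lambda+\cM_1(u)\bigr).
\]
\end{proposition}

Ties can also be detected by how much Gaussian noise lowers the leading loss.
For $\tau\ge0$ put
\[
X_\tau(x,w):=\min_jY_j(x,w)-\E\min_jY_j(x,w+\tau g')\ge0,
\qquad
\Psi_\tau(w):=\int X_\tau(x,w)\,dx.
\]
A persistent tie makes $\Psi_\tau$ linear in $\tau$.
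A quadratic bound excludes such ties.

\begin{lemma}[From smoothing to ties]\label{lem:ties}
Let $w$ be a random vector, $A$ an event, $L\ge1$, and $T^{-1/2}\le\varepsilon\le1$.
If $\E[1_A\Psi_\tau(w)]\le L\tau^2$ for all $\tau\ge\varepsilon$, then $\E[1_A\cM_\varepsilon(w)]\lesssim\Lambda L$.
\end{lemma}

\section{Constructing the bias}\label{sec:bias}

We need a bias in $[-\frac12,\frac12]^T$ with a quadratic bound on $\Psi_\tau$ down to $\tau=1$.
At $u=0$ such a bound is automatic for $\tau\ge\sqrt T$.
A bound valid above some scale extends to all scales once we add Gaussian noise of a suitable amplitude $\sigma$ below that scale.
The obstacle is that $\sigma g$ lies far outside the cube.
The next lemma replaces it by a small vector.

\begin{lemma}[Compression]\label{lem:compress}
Fix $u$ with $\|u\|_\infty\le\frac12$, $\sigma\in[0,\sqrt T]$, and $\theta\ge\max\{1,\sigma^2\}$.
Put $\cM:=\E\,\cM_{1/\sqrt T}(u+\sigma g)$.
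There is a random vector $v$, taking finitely many values, such that
\begin{align}
\E\,\Psi_\tau(u+v)-\E\,\Psi_\tau(u+\sigma g)&\lesssim\Lambda^3\theta\qquad\text{for all }\tau\ge0,\label{eq:keep}\\
\E\|v\|_\infty^2&\lesssim\frac{\sigma^4\Lambda^2}{\theta^2}
\Bigl(1+\min\Bigl\{\sqrt{T/\theta},\ \chi\cM,\ \kappa\sqrt{\Lambda\cM}\Bigr\}\Bigr).\label{eq:small}
\end{align}
\end{lemma}

The vector is $v=\sigma\E[g\mid\bj]$.
The transcript $\bj$ lists approximate leaders, sampled from a Gibbs law at temperature $\theta$, at points chosen by bisection.
Sampling the leaders, instead of reading off exact ones, turns $v$ into the conditional mean of a martingale.
Its size then grows only as the square root of the transcript length.
The three terms in \eqref{eq:small} are three ways of bounding that martingale's quadratic variation.

We apply the lemma once at each dyadic scale from $\sqrt T$ down to $1$.
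The errors \eqref{eq:keep} add across scales and do not multiply.

\begin{proposition}[A realizable bias with few ties]\label{prop:bias}
There is a $u$ with $\|u\|_\infty\le\frac12$ and $\cM_1(u)\lesssim\mu\Lambda^{14}$.
\end{proposition}

Propositions~\ref{prop:clock} and~\ref{prop:bias} give $\E P^\star\lesssim\mu\Lambda^{17}$ for the shuffle with this bias, which proves Theorem~\ref{thm:main}.

\section{Limits of reordering}\label{sec:limits}

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $K$ be a power of two.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item For $T\ge\log_2K$ and $b=0$, there are $0/1$ losses on which every order has $\sum_t\delta_t(1)\ge(\log_2K)/(4e)$.
\item For $T=K$, there are $0/1$ losses with $\chi=1$ and $\kappa=\sqrt2$ such that, for every probability law on orders, some head start has $\E\sum_t\delta_t(1)\ge\sqrt T/700$.
\end{enumerate}
\end{proposition}

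Part (ii) shows that the quantifiers in Theorem~\ref{thm:main} cannot be exchanged.
On that data set every prior has an order with a polylogarithmic clock.
Yet every way of choosing the order in advance leaves some prior with a clock of order $\sqrt T$.

\section{Related work}\label{sec:related}

\subsection{Difficulty measures and favorable sequences}

The mixability gap drives AdaHedge~\cite{adahedge} and Safe Bayes~\cite{safebayes}, and \cite{bal} places it in an exact decomposition.
These works take the order as given.
Best-case analyses~\cite{gofer,guzman} minimize regret over all loss sequences, without preserving the data.

\subsection{Random, balanced and chosen orders}

Random order is known to help in several online problems~\cite{sherman,bernasconi}.
For experts it leaves the worst case at $\sqrt T$, as the two-expert example shows.
To our knowledge the usual $O(\sqrt{T\log K})$ bound is the best published guarantee for the learners of Corollary~\ref{cor:regret} that holds for all losses, under any choice of order.

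Steinitz-type orders keep prefix sums close to their proportional share of the total, and they speed up incremental gradient methods~\cite{grab}.
Their aim is opposite to ours: the balanced order in the two-expert example is the alternating one.

In self-directed and best-order learning, the learner picks the order without seeing the labels~\cite{bendavid,devulapalli}.
Agnostic regret there remains of order $\sqrt T$~\cite{devulapalli}.
The closest precedent for our question is Rissanen's proposal to minimize predictive code length over orderings of the sample~\cite{rissanen}.
Theorem~\ref{thm:main} bounds the analogous minimum for the mean loss of a Gibbs posterior.

\subsection{Sources of the tools}

Perturbation as a cure for unstable leaders, and its reading as smoothing, come from~\cite{kalai,abernethy}.
That a selection carrying little information gives a Gaussian a small conditional mean is the principle of~\cite{russo}.
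Our bisection is a noisy relative of the sandwich method for convex functions~\cite{rote}.
The choice of amplitude is F.~Riesz's rising-sun argument.
Comparing mixability gaps along a geometric grid of rates follows~\cite{llr}.

\section{Discussion}\label{sec:discussion}

For losses on a fixed grid, and for losses with spread-out differences, only a polylogarithmic amount of intrinsic time belongs to the data.
The rest belongs to the order.
This matters when the clock is used as a diagnostic.
A slow clock is not evidence of low noise if the data were arranged by someone who could see them, because even pure noise has such an arrangement.

\paragraph{What is not settled.}
For arbitrary real losses we have not closed the gap between $\log K$ and $T^{1/5}\mathrm{polylog}(KT)$.
The case that resists our argument has both $\chi$ and $\kappa$ large.
Small, widespread differences can force a long transcript, while large differences on a few rounds inflate the martingale in those coordinates.
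Those rounds should presumably be shown separately, but moving them changes the leaders.
Our result is also an existence statement, and we give no efficient way to compute the bias.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:main} (consequences)}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
In (i), each nonzero entry of a difference has magnitude at least $1/k$, so $\chi\le k$.

In (ii), each $Z=\ell_1(i)-\ell_1(j)$ is log-concave.
Discard the pairs with $Z=0$ almost surely, and put $z=(\E Z^2)^{1/2}$.
Borell's lemma~\cite{borell} gives $\Pr(|Z|>yz)\le c_1e^{-c_2y}$ for all $y>0$, with absolute constants $c_1,c_2>0$.
Hence $\E Z^4\lesssim z^4$, and the Paley--Zygmund inequality gives $\Pr(|Z|\ge z/2)\gtrsim1$.
Suppose $T$ exceeds a large constant times $\Lambda$.
Chernoff's bound and a union bound show that, with probability at least $1-1/T$, every pair has $\|a_i-a_j\|\gtrsim z\sqrt T$ and $\|a_i-a_j\|_\infty\lesssim z\Lambda$.
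So $\kappa\lesssim\Lambda$.
For smaller $T$, use $\kappa\le\sqrt T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
The gaps $\delta_t$ are nonnegative, so $P^\star$ bounds their sum on every prefix.
At a fixed rate the mix losses telescope to at most the best total loss plus $\eta^{-1}\log K$.
This gives (i) and (ii).

AdaHedge plays $\eta_t=\log K/\sum_{s<t}\delta_s(\eta_s)$ and has regret at most $2\sum_t\delta_t(\eta_t)$~\cite{adahedge}.
Its rounds with $\eta_t>1$ contribute at most $\log K+1$ to that sum, which gives (iii).

For the square-root schedule, \cite[Theorem~3.3 and Proposition~3.4]{bal} state that
$\sqrt{2V_T\log K}-\frac12\log K\le\sum_t\delta_t(\eta_t)$, and that the regret is at most $\log K+\frac18+2\sqrt{2V_T\log K}$.
These give (iv) and the bound on $V_T$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ties} (shuffles and ties)}

We use the following case of~\cite[Proposition~3.6]{bal}.
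For losses in $[0,1]$ and $\eta\le1$,
\begin{equation}\label{eq:var}
e^{-1}\eta\,\Var_q(\ell_{r_t})\le\delta_t(\eta)\le(e-2)\,\eta\,\Var_q(\ell_{r_t}),\qquad q=q_{S_{t-1},\eta}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
Fix $\eta<\infty$. The case $\eta=\infty$ follows by a limit, since there are finitely many orders.
The function
\[
f(y):=\eta^{-1}\log\sum_je^{-\eta(b_j+\ip{y}{a_j})}
\]
is convex on $\R^T$.
Let $y\in\{0,1\}^T$ indicate the rounds that have arrived by time $s$.
Write $F=F_u(s)=\E y$ and $\zeta=y-F$.

\emph{Step 1: the rate at which loss accrues.}
Let $y^{r,0}$ and $y^{r,1}$ be $y$ with coordinate $r$ set to $0$ and to $1$.
If round $r$ arrives at time $s$, its gap is
\[
f(y^{r,1})-f(y^{r,0})-\partial_rf(y^{r,0})\le D_r:=\partial_rf(y^{r,1})-\partial_rf(y^{r,0}).
\]
Here $D_r\ge0$, and $D_r$ does not depend on the arrival time of $r$.
Also $\E[\zeta_r\partial_rf(y)]=F_r(1-F_r)\E D_r$.
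Each arrival density is at most $\frac32$, and $m/8\le F_r(1-F_r)\le3m/2$.
So the expected gap per unit time at $s$ is at most $(12/m)\E\ip{\zeta}{\nabla f(F+\zeta)}$.
By convexity and Jensen's inequality,
\[
\E\ip{\zeta}{\nabla f(F+\zeta)}\le\E f(F+2\zeta)-\E f(F+\zeta)\le\E f(F+2\zeta)-f(F)=:E(s).
\]
The expected number of arrivals with $m<2^{-N-1}$ is $T2^{-N}\le1$. Therefore
\begin{equation}\label{eq:rate}
\E\sum_t\delta_t(\eta)\le1+12\int E(s)\,dx.
\end{equation}

\emph{Step 2: bounding $E(s)$.}
Let $J$ minimize $Y_j(x,u)$.
Put $d_j=a_j-a_J$, $\Delta_j=mG_j(x,u)$, $Z_j=-2\ip{\zeta}{d_j}$ and $M=M_1(x,u)$.
By definition $\|d_j\|^2\le M(G_j+\|d_j\|)$, so $m\|d_j\|^2\le M^2+2M\Delta_j$.
Since $e^z\le1+z+1.1z^2$ for $z\le2$, every $\lambda\in(0,1]$ has
\[
\log\E e^{\lambda Z_j}\le7\lambda^2m\|d_j\|^2\le7\lambda^2(M^2+2M\Delta_j).
\]
Define
\[
\Phi(\lambda):=\log\sum_je^{-\lambda\Delta_j}\in[0,\log K],
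\qquad
U(\lambda):=\lambda^{-1}\E\log\sum_je^{\lambda(Z_j-\Delta_j)}.
\]
Then $E(s)=U(\eta)-\Phi(\eta)/\eta$.
For $\lambda\le\lambda_0:=1/(1+14M)$, Jensen's inequality and the convexity of $\Phi$ give
\[
U(\lambda)\le7\lambda M^2+\lambda^{-1}\Phi\bigl((1-14\lambda M)\lambda\bigr)
\le\frac M2+\frac{\Phi(\lambda)}{\lambda}+14M\log K.
\]
If $\eta\le\lambda_0$, take $\lambda=\eta$.
Otherwise use $U(\eta)\le U(\lambda_0)$ and $\Phi(\lambda_0)/\lambda_0\le(1+14M)\log K$.
In both cases $E(s)\lesssim(1+M)\log K$.
With \eqref{eq:rate} this proves the first claim.

\emph{Step 3: all rates together.}
Let $\eta'\le\eta=\alpha\eta'\le1$ with $\alpha\le1+1/\Lambda$, and let $q'$ and $q$ be the weights at these rates.
Since $\sum_jq'(j)^\alpha\ge K^{1-\alpha}\ge1/e$, we have $q\le eq'$ and hence $\Var_q\le e\Var_{q'}$.
By \eqref{eq:var}, $\delta_t(\eta)\le11\delta_t(\eta')$.
Rates below $1/T$ have $\delta_t(\eta)\le1/T$.
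Sum the first claim over $\eta=\infty$ and over a geometric grid in $[1/T,1]$ of ratio $1+1/\Lambda$.
The grid has $O(\Lambda^2)$ points, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Fix $x$ and $w$. Let $i,j$ attain $M=M_\varepsilon(x,w)$, and put $D=\|a_i-a_j\|\le\sqrt T$.
Keep only these two experts in the perturbed minimum, and use $\min\{y,z\}=\frac12(y+z)-\frac12|y-z|$.
This gives
\[
X_\tau\ge\frac{\tau D}{\sqrt{2\pi}}-\frac{G_i+G_j}{2}.
\]
Let $\tau$ be the integer power of two in $[4D/M,8D/M)$.
Then $\tau\ge\varepsilon$ and $G_i+G_j\le\tau D/4$.
Hence $X_\tau\ge\tau D/4$, and $X_\tau/\tau^2\ge M/32$.
If $M\ge1$, then also $\tau\le8\sqrt T$.
So in all cases $M\le1+32\sum_\tau X_\tau/\tau^2$, where the sum is over the $O(\Lambda)$ powers of two in $[\varepsilon,8\sqrt T]$.
Integrate over $x$ and take expectations on $A$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bias} (the bias)}

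\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Put $w=u+\sigma g$ and $h=6\Lambda\theta$.
Gaps are evaluated at $w$ unless another argument is shown.

\emph{Step 1: the transcript.}
On each piece take the grid of multiples of $2^{-N}$.
There are at most $4T^2$ grid points in all.
Given $g$, draw an expert $j_x$ independently at each grid point $x$, with law
\[
p_x(j\mid g)\propto e^{-Y_j(x,w)/\theta}.
\]
For a dyadic interval $I=[x,x']$, let $\omega_I:=\gamma_{j_x}-\gamma_{j_{x'}}$ be the drop in slope.
On each piece, reveal $j_0$ and $j_1$ and start from $I=[0,1]$.
If
\[
|I|>2^{-N}\qquad\text{and}\qquad\omega_I|I|>4Nh,
\]
then \emph{split} $I$: reveal the expert at its midpoint and continue with both halves.
Otherwise call $I$ a \emph{leaf}.
Let $\bj$ be the list of revealed experts, and set
\[
v:=\sigma\,\E[g\mid\bj].
\]
The slopes $\gamma_j$ do not depend on $g$.
So the next point to be revealed is always a function of the experts revealed before it.

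\emph{Step 2: two deterministic bounds.}
Let $G^*$ be the largest of the gaps $G_{j_x}(x)$ over all grid points.
Since $p_x(j\mid g)\le e^{-G_j(x)/\theta}$,
\begin{equation}\label{eq:tail}
\Pr(G^*>z\theta)\le4T^2Ke^{-z}\quad(z\ge0),\qquad\text{and hence}\qquad\E G^*\le h.
\end{equation}
Take a dyadic $I=[x,x']$, and write $i=j_x$, $j=j_{x'}$ and $d=a_i-a_j$.
The affine function $G_i-G_j=Y_i-Y_j$ has slope $\omega_I$. Therefore
\begin{equation}\label{eq:ends}
0\le G_i(x')+G_j(x)=G_i(x)+G_j(x')+\omega_I|I|\le2G^*+\omega_I|I|.
\end{equation}
Gaps are convex, so
\begin{equation}\label{eq:inside}
\max\{G_i,G_j\}\le2G^*+(\omega_I)_+|I|\quad\text{throughout }I.
\end{equation}
By \eqref{eq:Y}, $(1+x)\omega_I+\ip{w\pm\one}{d}=(Y_i-Y_j)(x)\le G^*$. Thus
\begin{equation}\label{eq:slope}
(\omega_I)_+\le G^*+\tfrac32\|d\|_1+\sigma|\ip gd|.
\end{equation}

\emph{Step 3: proof of \eqref{eq:keep}.}
Let $j(x)$ be the expert at the left end of the leaf containing $x$.
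It is determined by $\bj$.
For $z\in\R^T$ define
\[
\Psi^{\bj}_\tau(z):=\int\Bigl[Y_{j(x)}(x,z)-\E_{g'}\min_iY_i(x,z+\tau g')\Bigr]dx
=\Psi_\tau(z)+\int G_{j(x)}(x,z)\,dx.
\]
The first form is convex in $z$, and the second is at least $\Psi_\tau(z)$.
Since $u+v=\E[w\mid\bj]$, conditional Jensen gives
\[
\E\Psi_\tau(u+v)\le\E\Psi_\tau^{\bj}(w)=\E\Psi_\tau(w)+\E\int G_{j(x)}(x,w)\,dx.
\]
A leaf has either $\omega_I|I|\le4Nh$ or $|I|=2^{-N}\le1/T$.
By \eqref{eq:inside} and \eqref{eq:slope}, the last integrand is at most
\[
2G^*+4Nh+\frac1T\Bigl(G^*+\tfrac32T+\sigma\max_{i,j}\ip{g}{a_i-a_j}\Bigr).
\]
The maximum has mean at most $2\sqrt{T\log K}$, and $\sigma\le\sqrt T$.
So the whole expression has mean $O(Nh)$.
Summing over the $2N$ pieces gives $O(N^2h)=O(\Lambda^3\theta)$.

\emph{Step 4: $v$ is the conditional mean of a martingale.}
Put $\xi_x:=a_{j_x}-\sum_jp_x(j\mid g)a_j$, and let $S$ be the sum of $\xi_x$ over the revealed points.
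By Step 1, $\Pr(\bj\mid g)$ is the product of $p_x(j_x\mid g)$ over the revealed points.
Hence $\nabla_g\log\Pr(\bj\mid g)=-(\sigma/\theta)S$.
Gaussian integration by parts gives $\E[g\Pr(\bj\mid g)]=\E[\nabla_g\Pr(\bj\mid g)]$ for each fixed transcript, and so
\[
v=-\frac{\sigma^2}{\theta}\,\E[S\mid\bj].
\]
Given $g$, the vectors $\xi_x$ are martingale differences in the order in which they are revealed.
For $q\ge2$, martingale differences in $\R^T$ satisfy $\E\|\sum\xi\|_q^2\le(q-1)\E\sum\|\xi\|_q^2$; this is the $2$-smoothness of $\ell_q$~\cite{pinelis}.
Take $q=2\Lambda$, for which $\|\xi\|_q^2\le e\|\xi\|_\infty^2$.
Then
\begin{equation}\label{eq:QV}
\E\|v\|_\infty^2\le2e\Lambda\frac{\sigma^4}{\theta^2}\,\E\sum_{x\text{ revealed}}\|\xi_x\|_\infty^2.
\end{equation}

Let $\cG$ be the event that $G^*\le h$ and that $|\ip gd|\le\sqrt{12\Lambda}\,\|d\|$ for all differences $d$.
By \eqref{eq:tail} and the Gaussian tail bound, $\Pr(\cG^c)\le T^{-4}$.
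For a split interval $I$, let $\rho_I\le1$ be the $\ell_\infty$ diameter of the records of the experts with gap at most $h$ at its midpoint $x$.
All other experts have total $p_x$-mass at most $Ke^{-6\Lambda}\le T^{-6}$.
So on $\cG$ we have $\|\xi_x\|_\infty\le\rho_I+T^{-6}$.
Always $\|\xi_x\|_\infty\le1$, and the pieces have $4N$ endpoints. Therefore
\begin{equation}\label{eq:rho}
\E\sum_{x\text{ revealed}}\|\xi_x\|_\infty^2\le4N+2+\E\Bigl[1_{\cG}\sum_{I\text{ split}}\rho_I\Bigr].
\end{equation}

\emph{Step 5: three facts about split intervals on $\cG$.}
First, $\sigma|\ip gd|\le\|d\|^2+3\Lambda\sigma^2\le\|d\|_1+h/2$.
So \eqref{eq:slope} gives $\omega_I\le\frac32h+\frac52\|d\|_1$.
A split interval has $\omega_I>4h$, and hence
\begin{equation}\label{eq:f1}
\omega_I\le4\|d\|_1\le4T,
\end{equation}
where $d$ is the difference of its two endpoint records.

Second, $\omega_I$ is the sum of the drops of the two halves of $I$.
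By \eqref{eq:ends}, each half has drop at least $-4h/|I|\ge-\omega_I/N$.
So the halves that are themselves split have total drop at most $(1+1/N)\omega_I$.
Split intervals have depth less than $N$.
Thus, on each piece and at each depth $k$,
\begin{equation}\label{eq:f2}
\sum_{I\text{ split},\ |I|=2^{-k}}\omega_I\le4eT\le11T.
\end{equation}

Third, call an expert \emph{close} on a split interval $I=[x,x']$ if it is $j_x$ or $j_{x'}$, or if its gap at the midpoint $\bar x$ is at most $h$.
Let $l$ be an expert of the last kind, and let $i=j_x$.
Since $G_l-G_i$ is affine, \eqref{eq:ends} gives
\[
G_l(x)+G_l(x')=2G_l(\bar x)+G_i(x)+G_i(x')-2G_i(\bar x)\le5h+\omega_I|I|.
\]
Together with convexity and \eqref{eq:inside}, this shows that every close expert has gap at most $3\omega_I|I|$ throughout $I$.
For two close experts $l,l'$, the denominator in $M_{1/\sqrt T}$ is then at most $6\omega_I|I|+1\le7\omega_I|I|$ on $I$.
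Writing $\cM_I:=\int_IM_{1/\sqrt T}(x,w)\,dx$, we obtain
\begin{equation}\label{eq:f3}
\|a_l-a_{l'}\|^2\le7\omega_I\cM_I.
\end{equation}
At any one depth, the numbers $\cM_I$ sum over all pieces to at most $\cM_{1/\sqrt T}(w)$.

\emph{Step 6: three bounds on $\sum\rho_I$.}
By \eqref{eq:f2} and the splitting rule, the number of split intervals at depth $k$ on one piece is at most
\[
\min\Bigl\{2^k,\ \frac{11T2^{-k}}{4Nh}\Bigr\}\le\sqrt{\frac{11T}{4Nh}}\le\frac1N\sqrt{\frac T\theta}.
\]
There are $2N$ pieces and $N$ depths, so $\sum\rho_I\le2N\sqrt{T/\theta}$.

Next apply \eqref{eq:f1} and \eqref{eq:f3} to the endpoint experts.
This gives $\omega_I\le4\chi\|d\|^2\le28\chi\omega_I\cM_I$.
Hence $\rho_I\le1\le28\chi\cM_I$, and $\sum\rho_I\le28N\chi\cM_{1/\sqrt T}(w)$.

Finally apply \eqref{eq:f3} to the experts that define $\rho_I$.
This gives $\rho_I\le\kappa\sqrt{7\omega_I\cM_I/T}$.
By Cauchy--Schwarz at each depth and \eqref{eq:f2}, $\sum\rho_I\le N\kappa\sqrt{154N\cM_{1/\sqrt T}(w)}$.

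Take expectations in the three bounds and substitute into \eqref{eq:rho} and \eqref{eq:QV}.
This proves \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Let $B=c_0\mu\Lambda^9$, where $c_0\ge1$ is an absolute constant chosen below.
No implied constant depends on $c_0$.
Put $\sigma_k=2^{-k}\sqrt T$, and let $n\le N$ be the first index with $\sigma_n\le1$.

We construct random vectors $u_k=v_0+\dots+v_{k-1}$, each $v_i$ taking finitely many values.
Let $A_k$ be the event $\sum_{i<k}\|v_i\|_\infty\le\frac12$.
The invariant is
\begin{equation}\label{eq:inv}
\E[1_{A_k}\Psi_\tau(u_k)]\le L_k\tau^2\quad\text{for all }\tau\ge\sigma_k,
\qquad L_k:=c_1(k+1)\Lambda^3B,
\end{equation}
where $c_1\ge1$ is a sufficiently large absolute constant.
It holds for $u_0=0$, because $\Psi_\tau\le2N\tau\sqrt{2T\log K}$ everywhere.

\emph{Choosing the amplitude.}
Assume \eqref{eq:inv} for some $k<n$, and define the continuous function
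\[
H(z):=-\E\Bigl[1_{A_k}\int\min_jY_j(x,u_k+\sqrt z\,g)\,dx\Bigr],\qquad z\ge0.
\]
Gaussian variances add, so $\E[1_{A_k}\Psi_\tau(u_k+\sqrt z\,g)]=H(z+\tau^2)-H(z)$.
The invariant says that $H(z)-L_kz\le H(0)$ for $z\ge\sigma_k^2$.
Thus $H(z)-L_kz$ attains its maximum over $[0,\infty)$ at some $z=\sigma^2\le\sigma_k^2$.
For this $\sigma$,
\begin{equation}\label{eq:sun}
\E[1_{A_k}\Psi_\tau(u_k+\sigma g)]\le L_k\tau^2\qquad\text{for all }\tau\ge0.
\end{equation}
Lemma~\ref{lem:ties} now gives
\begin{equation}\label{eq:Mk}
\E[1_{A_k}\cM_{1/\sqrt T}(u_k+\sigma g)]\lesssim\Lambda L_k\lesssim\Lambda^5B.
\end{equation}

\emph{Compressing.}
On $A_k$, draw $v_k$ from Lemma~\ref{lem:compress}, applied conditionally on the past with $u=u_k$, this $\sigma$, and $\theta=B\sigma_k^2\ge B$.
Off $A_k$, put $v_k=0$.
We have $A_{k+1}\subseteq A_k$ and $\Psi_\tau\ge0$.
So \eqref{eq:keep} and \eqref{eq:sun} give
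\[
\E[1_{A_{k+1}}\Psi_\tau(u_{k+1})]\le L_k\tau^2+O(\Lambda^3B\sigma_k^2).
\]
For $\tau\ge\sigma_{k+1}=\sigma_k/2$, this is \eqref{eq:inv} at $k+1$.

\emph{Staying in the cube.}
Average \eqref{eq:small} over the past, using \eqref{eq:Mk} and the concavity of the square root:
\[
\E\|v_k\|_\infty^2\lesssim\frac{\Lambda^2}{B^2}\Bigl(1+\min\Bigl\{\sqrt{T/B},\ \chi\Lambda^5B,\ \kappa\Lambda^3\sqrt B\Bigr\}\Bigr).
\]
Use the first, second or third entry of the minimum according as $\mu$ equals $T^{1/5}$, $\chi$ or $\kappa^{2/3}$.
In each case the right side is $O(1/(c_0\Lambda^2))$.
Choose $c_0$ so that $\E\|v_k\|_\infty\le1/(4N)$ for every $k$.
Markov's inequality then gives $\Pr(A_n)\ge\frac12$.

By \eqref{eq:inv} at $k=n$ and Lemma~\ref{lem:ties} with $\varepsilon=1$,
\[
\E[1_{A_n}\cM_1(u_n)]\lesssim\Lambda^5B=c_0\mu\Lambda^{14}.
\]
So some value of $u_n$ on $A_n$ has the required properties.
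\end{proof}

\subsection{Proofs for Section~\ref{sec:limits} (lower bounds)}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For (i), let the experts realize all binary strings on $\log_2K$ rounds, and give all other rounds loss zero.
In any order, the weights are split evenly on each bit not yet seen.
Each of those rounds has variance $\frac14$, and \eqref{eq:var} applies.

For (ii), let $W$ be the Sylvester--Hadamard matrix of order $T$, and put $\ell_r(j)=(1+W_{jr})/2$.
Distinct records differ on exactly $T/2$ rounds, so $\chi=1$ and $\kappa=\sqrt2$.
Fix an order, and draw $i,j$ independently and uniformly from $[K]$.
Let $D_t=\sum_{r\in S_{t-1}}(\ell_r(i)-\ell_r(j))$.
The columns of $W$ are orthogonal, so $\E D_t^2\le T/2$ and $\Pr(|D_t|>2\sqrt T)\le\frac18$.
Every column but one is balanced.
So for $T-1$ values of $t$, with probability at least $\frac38$, we have both $|D_t|\le2\sqrt T$ and $\ell_{r_t}(i)\ne\ell_{r_t}(j)$.

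Draw $z$ uniformly from the at most $5\sqrt T$ integers in $[-2\sqrt T,2\sqrt T]$.
Set $b_i=0$, set $b_j=z$ if $j\ne i$, and give every other expert the head start $2T$.
When $z=D_t$ and $i\ne j$, these two experts are tied before step $t$.
At unit rate each then has weight at least $1/(2+Te^{-T})\ge\frac13$.
If their losses differ, the variance is at least $\frac19$.
By \eqref{eq:var}, the mean of $\sum_t\delta_t(1)$ over this random head start is at least
\[
(T-1)\cdot\frac38\cdot\frac1{5\sqrt T}\cdot\frac1{9e}\ge\frac{\sqrt T}{700}.
\]
The law of the head start does not depend on the order.
Averaging over any law on orders therefore yields one head start with the stated bound.
\end{proof}

\end{document}
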